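# Choosing Between the Two Myopic Sensing Policies over Arbitrary Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—For identical two-state Markov channels, myopic sensing reduces to one of two parameter-free round-robin rules, and a user can learn the right one with logarithmic regret. Both rules can be run on any traffic. We ask what it costs to match the better of them when the channel states are arbitrary, and we determine the minimax regret over $T$ slots, up to logarithmic factors, for every number of channels. With two channels it is $T^{2/3}$, although changing channels is free. With three or more it is $T/(\log T)^{\Theta(1)}$, so no policy has regret $\mathcal O(T^{1-\delta})$ for any $\delta>0$. Any fixed amount of noise in the channel states restores $\mathcal O(T^{2/3})$ regret.**

***Index Terms*—Opportunistic Spectrum Access; Myopic Policy; Minimax Regret; Stateful Policies**

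## I. Introduction

A secondary user senses one of $N$ channels per slot and transmits if that channel is free. Two simple rules are central to this problem. Rule $\pi_1$ keeps a free channel and leaves a busy one. Rule $\pi_2$ keeps a busy channel and leaves a free one. The CSE policy of Dai, Gai and Krishnamachari [1] treats these rules as two arms and learns which to use.

Neither rule refers to a statistical model, but the method of choosing between them does. We ask whether the choice can be made without a model. Earlier work falls into four cases.

Markov Channels, Known Statistics: For independent identical channels, the myopic policy is $\pi_1$ under positive correlation and $\pi_2$ under negative correlation [2]. It is optimal if the correlation is positive or $N\le3$ [2], [3].

Markov Channels, Unknown Statistics: Learning the right rule was studied in [4], [5], and CSE does so with $\mathcal O(\log T)$ regret [1]. Non-identical chains are treated in [6] against the optimal policy and in [7] against the myopic policy. The analyses in [1], [4], [7] use a bound on how much the starting point can affect the myopic policy's total reward.

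Arbitrary Channels, Fixed Benchmark: Exp3 has $\mathcal O(\sqrt T)$ regret against the best single channel [8]. If each switch is charged, the rate becomes $T^{2/3}$ up to logarithmic factors [9], [10].

Arbitrary Channels, Stateful Benchmark: The closest work is that of Feige, Koren and Tennenholtz [11]. They obtain regret $\mathcal O(T\log\log T/\log^{1/4}T)$ against any fixed set of finite-state policies. They also prove an $\Omega(T/\log^{3/2}T)$ lower bound for three purpose-built policies that read their next action from a real-valued reward. That bound does not cover $\pi_1$ and $\pi_2$, which see one bit and move at most one step around a circle. To our knowledge, the regret against this pair has not been studied.

Contribution:

- For $N=2$, the minimax regret is $T^{2/3}$ up to logarithmic factors.
- For every $N\ge3$, it is $T/(\log T)^{\Theta(1)}$. The nearly linear regret discovered in [11] therefore already occurs for two standard protocols, with binary rewards and a known common starting channel.
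- For every $N$, noise in the channel states gives $\mathcal O(T^{2/3})$ regret, without stationarity or independence.

The lower bounds are the main results. They use the multi-scale random walk of [10], in the form adapted in [11]. The new part is to hide that walk in channel states on which these two rules cannot be tracked.

## II. System Model

### A. Arbitrary Channel States

Channels are indexed by $\mathbb Z_N$ and slots by $t=1,\dots,T$. The state $S_i(t)$ is 1 if channel $i$ is free and 0 if it is busy. The whole array $S$ is fixed before play. The user knows $T$ and may randomize. In slot $t$ it selects a channel $A_t$, and it observes and earns $Y_t=S_{A_t}(t)$.

We also consider random arrays, independent of the user's randomization. Such an array is *$\alpha$-noisy* if, in every slot and given all earlier slots, each vector in $\{0,1\}^N$ has probability at least $\alpha$. For example, flipping each bit of any array independently with probability $\eta\le1/2$ gives an $\eta^N$-noisy array.

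### B. The Two Myopic Policies

After observing $y$ on channel $a$ in slot $t$, the rules of [1], [2] move to

$$\pi_1:\ a+1-y,\qquad\qquad \pi_2:\ a+(-1)^t y .$$

Let $u_i(t)$ be the channel of $\pi_i$ when it is run from $u_i(1)=0$, and let $G_i$ be its total reward. The *regret* is

$$\mathbb E\Big\{\max(G_1,G_2)-\sum_{t=1}^T Y_t\Big\}.$$

Let $R_N(T)$ be the infimum over users of the maximum regret over arrays.

Throughout, $N$ is fixed and $T$ is sufficiently large. Positive constants $c$ and $C$ depend only on $N$ and may change between lines.

## III. Sensing Policy

The following policy applies the batching idea of [9] to the two rules.

**Algorithm 1** Restarted Myopic Selection

1. Divide time into epochs of $B=\lceil T^{1/3}\rceil$ slots. The last may be shorter.
2. Before each epoch, let Exp3 choose $i\in\{1,2\}$.
3. Start on channel 0 and follow $\pi_i$ throughout the epoch.
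4. Report the epoch's reward, divided by $B$, to Exp3.

*Remark 1:* A restarted rule need not be on channel $u_i(t)$. This is harmless if two copies of a rule earn nearly the same reward. For $N\ge3$, however, two copies of $\pi_2$ can stay apart forever and earn at different rates.

## IV. Regret Analysis

**Theorem 1:**

(a) For two channels,
$$c\,\frac{T^{2/3}}{\log^{5/3}T}\le R_2(T)\le C\,T^{2/3}.$$

(b) For every $N\ge3$,
$$c\,\frac{T}{\log^{19}T}\le R_N(T)\le C\,\frac{T\log\log T}{\log^{1/4}T}.$$

(c) On any $\alpha$-noisy array, Algorithm 1 has regret at most $C\alpha^{-2N}T^{2/3}$. The lower bound in (a) holds on a $1/16$-noisy array.

The proof starts from two known facts and a lemma.

**Fact 1** [8]: With two arms, $J$ rounds and rewards in $[0,1]$ fixed in advance, Exp3 tuned to $J$ has expected regret $\mathcal O(\sqrt J)$.

**Fact 2** [11, Theorem 1]: Consider $k$ deterministic policies with at most $m$ states, whose action depends on the state and whose next state depends on the state and the observed reward. With bandit feedback and rewards in $[0,1]$ fixed in advance, regret $\mathcal O(\sqrt{km}\,T\log\log T/\log^{1/4}T)$ against them is achievable.

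Let $n=\lfloor\log_2T\rfloor+1$. Write $k^-$ for $k$ with its lowest binary one cleared. For $0<\gamma\le1/2$, let $\xi_k$ be independent integers with $\mathbb P\{\xi_k=j\}\propto e^{-\gamma|j|}$. Define

$$W_0=0,\qquad W_k=W_{k^-}+\xi_k\quad(1\le k\le T),\qquad M=6n/\gamma .$$

**Lemma 1:**

(i) For each $b\ge1$, at most $n$ indices $k\le T$ satisfy $k^-<b\le k$.

(ii) $\mathbb P\{\max_k|W_k|>M\}\le1/T$.

(iii) Subtracting 1 from a path of $W$ at all indices $k\ge b$ multiplies its probability by at least $e^{-\gamma n}$.

*Proof:* Part (i) is the width bound of [10]. Each $W_k$ is a sum of at most $n$ steps, and $\mathbb Ee^{\gamma|\xi_k|/2}=\tanh(\gamma/2)/\tanh(\gamma/4)\le2$. Hence $\mathbb P\{|W_k|>M\}\le2^ne^{-3n}\le T^{-2}$, which gives (ii). The operation in (iii) changes only the steps listed in (i), each by one. □

### A. Upper Bounds

Because Algorithm 1 restarts on channel 0, each rule's reward in an epoch is determined by the array. By Fact 1, the regret against the better restarted rule is at most $CB\sqrt{T/B}\le CT^{2/3}$. It remains to compare the restarted and uninterrupted copies of each rule in each of the $\mathcal O(T^{2/3})$ epochs.

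For $N=2$, call a slot *unequal* if the two channels have different states. After such a slot, every copy of $\pi_1$ is on the channel that was free, and every copy of $\pi_2$ is on the one that was busy. Before it, the copies earn the same. Their rewards thus differ by at most one per epoch, which proves the upper bound in (a).

For any $N$, two copies can be merged by a suitable sequence of at most $2N$ state vectors. For $\pi_1$, keep only the first copy's channel free. For $\pi_2$, keep that channel busy and make the others free exactly in even slots. On an $\alpha$-noisy array the expected merging time is therefore at most $2N\alpha^{-2N}$. This proves the upper bound in (c).

The upper bound in (b) is Fact 2, with the channel and the parity of $t$ as the state.

### B. Lower Bound for Two Channels

Take $\gamma=(n/T)^{1/3}$ and $\epsilon=1/(8M)$. Put $t_k=k(n+1)$ and $m=\lfloor T/(n+1)\rfloor-1$. *Period* $k$ is $[t_k,t_{k+1})$, and period 0 is $[1,t_1)$. Slots other than $t_1,\dots,t_m$ are *ordinary*.

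Draw $W$ and an independent uniform $\chi\in\{1,2\}$. Let $\mu_k(i)$ be $\frac12+\epsilon(W_k+\mathbb I\{i=\chi\})$, clipped to $[\frac14,\frac34]$. Given these and the earlier slots, the two states in slot $t$ are independent, with the following means.

- If $u_1(t)=u_2(t)$, that channel has mean $1/2$ and the other has mean $1/4$.
- If $u_1(t)\ne u_2(t)$ and $t$ is ordinary, both have mean $1/2$.
- If $u_1(t)\ne u_2(t)$ and $t=t_k$ with $k\le m$, channel $u_i(t)$ has mean $\mu_k(i)$.

This array is $1/16$-noisy, and $\pi_\chi$ always uses a channel of largest mean. It suffices to bound $r=\mathbb E\{G_\chi-\sum_tY_t\}$ from below for a deterministic user. Subscripts on $\mathbb P$ and $\mathbb E$ indicate the value of $\chi$.

*Changing rules is costly.* For $N=2$ the rules always prescribe opposite channels. So for $t<T$ exactly one rule, say $i(t)$, maps $(A_t,Y_t)$ to $A_{t+1}$. Call $t$ a *switch* if $i(t)\ne i(t-1)$, and let $\Gamma$ count the switches.

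Suppose that slot $t-1$ is unequal and slot $t$ is not. Then $A_t=u_{i(t-1)}(t)$ and $u_1(t+1)=u_2(t+1)$. A switch at $t$ therefore puts the user on the channel of mean $1/4$ in slot $t+1$. Given the slots before $t-1$ and any values of $Y_{t-1},Y_t$, this pattern has probability at least $4^{-4}$. The same data determine whether $t$ is a switch. Hence

$$r\ge4^{-5}\,\mathbb E\Gamma. \tag{1}$$

*Information requires switches.* Put $i_k=i(t_k-1)$ and $X_k=W_k+\mathbb I\{i_k=\chi\}$. Let $Z_k$ consist of the observations in period $k$ and the pair $(u_1(t_{k+1}),u_2(t_{k+1}))$. We apply the chain rule for relative entropy to the transcript $Z_0,X_1,Z_1,\dots,X_m,Z_m$.

The terms for $X_k$ are handled as in [10]. The two conditional laws of $X_k$ coincide unless $k^-=0$ or $i_k\ne i_{k^-}$. In those cases they differ by a shift of at most 2, which contributes at most $8\gamma^2$. By Lemma 1(i), there are at most $n(1+\Gamma)$ such indices.

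Now condition on the transcript through $X_k$. The law of $Z_k$ can depend on $\chi$ only if $u_1(t_k)\ne u_2(t_k)$, and then only through the state of channel $u_{3-i_k}(t_k)$ in slot $t_k$. Under the two values of $\chi$, this bit has means $p,q\in[\frac14,\frac34]$ with $|p-q|\le2\epsilon$. Let $Q_0,Q_1$ be the laws of $Z_k$ given the bit. Bounding relative entropy by chi-square divergence, the contribution is at most

$$(p-q)^2\sum_z\frac{(Q_1(z)-Q_0(z))^2}{(Q_0(z)+Q_1(z))/4}\le32\epsilon^2\,d_{\rm TV}(Q_0,Q_1).$$

If $A_{t_k}=u_{i_k}(t_k)$, couple $Q_0$ and $Q_1$ by using the same states along $u_{i_k}$. The user sees the same observations in both runs until its first switch. In an ordinary slot, the indicator $D=\mathbb I\{u_1\ne u_2\}$ moves from 0 to 1, and from 1 to a fair bit independent of the state on $u_{i_k}$. Using the same fair bit in both runs merges their indicators with probability at least $1/2$ per slot. Thus $d_{\rm TV}(Q_0,Q_1)$ is at most $2^{-n}$ plus the conditional probability of a switch in period $k$.

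If $A_{t_k}\ne u_{i_k}(t_k)$, bound the distance by 1. In this case period $k-1$ contained a switch or had no unequal slot. The latter event has probability at most $2^{-n}$.

Summing all the terms, the transcript laws satisfy

$$\mathrm{KL}(\mathbb P_1\|\mathbb P_2)\le C\gamma^2n\,(1+\mathbb E_1\Gamma). \tag{2}$$

*Conclusion.* Suppose $r\le c_0/(\gamma^2n)$ for a small constant $c_0$. By (1), (2) and Pinsker's inequality, the transcript laws are within $1/8$ in total variation.

Let $H_i$ count the indices $1\le k\le m$ with $A_{t_k}=u_i(t_k)\ne u_{3-i}(t_k)$. Each slot $t_k-1$ is unequal with probability $1/2$, so $\mathbb E_1(H_1+H_2)\ge m/2$. Since $H_1$ is a function of the transcript, $\mathbb E_1H_2+\mathbb E_2H_1\ge3m/8$. Clipping occurs with probability at most $1/T$, so $r\ge\epsilon m/8$.

Both $1/(\gamma^2n)$ and $\epsilon m$ have order $T^{2/3}/n^{5/3}$. This completes (a) and (c). □

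### C. Lower Bound for Three or More Channels

Borrowing the terms of [11], we call channel $u_2(t)$ the *ghost*, and place beside it a *decoy* that also obeys $\pi_2$ but earns slightly less. The user must leave the ghost at least once, since $\pi_1$ might be much better. It may then come back to the decoy instead, and the walk $W$ conceals the difference.

*The array.* Reset the parameters to

$$K=\lceil100\ln T\rceil,\quad L=8K,\quad\rho=1/L,\quad\gamma=1/n,\quad\epsilon=\rho/(4M)=\Theta(\rho^3).$$

Cover the slots with *frames* whose lengths are independent and uniform on $\{2,4,\dots,L\}$. Frames start in odd slots and end in even slots, and the last may extend past $T$. A frame starting at $a$ has parameter $w=\rho/2+\epsilon W_a$, clipped to $[0,\rho-\epsilon]$.

The ghost's state is $x_s$ and the decoy's is $\tilde x_s$. Given $W$ and the lengths, frames receive independent types.

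| Type | Probability | $(x_s,\tilde x_s)$ in both end slots |
|---|---|---|
| plain | $1-2\rho$ | not prescribed |
| leaky | $\rho$ | not prescribed |
| low | $w$ | $(0,0)$ |
| split | $\epsilon$ | $(1,0)$ |
| high | $\rho-w-\epsilon$ | $(1,1)$ |

Wherever the table prescribes nothing, $x_s=\tilde x_s$ is a fresh fair bit. Each slot of a non-plain frame is independently *blanked* with probability $\rho$.

The decoy is channel $u_2(s)+2$ in the slots of a split frame after its first, and channel $u_2(s)+1$ otherwise. All remaining channels are *spare*. They are busy in blanked slots and have state $x_s$ in other slots.

The construction has four properties.

- **(P1)** No channel is free when the ghost is busy. So $G_2-\sum_sY_s$ is the number of *misses*, meaning slots with $x_s=1$ and $Y_s=0$.
- **(P2)** The decoy moves according to $\pi_2$. It never meets the ghost, because $N\ge3$.
- **(P3)** On a frame of given length, $\tilde x$ with parameter $w-\epsilon$ has the same law as $x$ with parameter $w$.
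- **(P4)** Given $W$ and a frame's length, any values of $x$, or of $\tilde x$, on its first $m$ slots have probability at most $(1+3\rho)2^{-m}$. The plain type alone contributes $(1-2\rho)2^{-m}$.

*Moving coordinates.* Until the last step of the proof, the user is deterministic. The *site* of channel $i$ in slot $s$ is $i-\sum_{v<s}(-1)^vY_v\in\mathbb Z_N$. Let $z_s$ be the user's site, which is determined by its earlier observations, and let $g_s$ be the ghost's site. Then

$$g_{s+1}=g_s+(-1)^s(x_s-Y_s). \tag{3}$$

By (P2), the decoy's site changes by $(-1)^s(\tilde x_s-Y_s)$.

A slot is *exposed* if $Y_s=0$ and $z_s\ne g_s$. Every miss is exposed. The first slot of a frame with $z_s\ne g_s$, if there is one, is a *departure*.

An interval of $2K$ slots is *rich* if both of the following hold:

- At least $K/4$ of its even slots have $Y_v=0$.
- For each site $j$ and each parity, it contains a slot $v$ of that parity with $Y_v=\mathbb I\{z_v\ne j\}$.

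Richness depends only on the observations. An outcome is *regular* if $\max_k|W_k|\le M$, every interval of $2K$ slots in $[1,T]$ is rich, and any $K$ consecutive departures include an exposed one.

**Lemma 2:**

(i) Given $W$ and all frames before a frame start $a$, any string of $m\le5L$ observations beginning at $a$ has probability at most $C2^{-m}$.

(ii) Given the earlier frames and that a departure occurs in the current frame, that departure is exposed with probability at least $1/3$.

(iii) The outcome is regular with probability $1-\mathcal O(1/T)$.

*Proof:* Call a slot *forced* if it is blanked or is an end of a non-plain frame. Given $W$ and the lengths, the number $F$ of forced slots in an interval of at most $5L$ slots satisfies

$$\mathbb E2^F\le(1+6\rho)^{5L}(1+\rho)^{5L}\le C.$$

Given also the types and blanks, all channels show the same fresh fair bit in each unforced slot. A string of length $m$ then has probability at most $2^{F-m}$, which proves (i).

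Within a frame, the user sees only $x$ until it departs. By (P4), the next bit of $x$ is always zero with conditional probability at least $1/3$. With (P1), this proves (ii).

An interval of $2K$ slots has more than $K/4$ forced slots with probability at most $C2^{-K/4}$. Otherwise it has at least $3K/4$ unforced slots of each parity. By Hoeffding's inequality, it then fails to be rich with probability at most $e^{-K/32}+2N2^{-3K/4}$. By (ii), the next $K$ departures from a given frame on are all unexposed with probability at most $(2/3)^K$. A union bound and Lemma 1(ii) give (iii). □

We next construct alternative explanations of a given observation string $y$, by prescribing lengths, types, bits and blanks. A slot is *quiet* if it is not blanked and $x_s=\tilde x_s=y_s$. In a quiet slot every channel shows $y_s$, and the ghost and decoy keep their sites.

Within $5L$ slots, prescriptions have the following probabilities, which multiply.

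- Given bits in $m$ slots, consistent with the types: at least $2^{-m}$.
- A given frame length: at least $\rho$.
- A given set of $j$ blanks in non-plain frames, and no others: at least $c\rho^j$.
- Filling a given stretch of even length exactly with plain frames: at least $c\rho$.

For the last item, consider the first frame that starts within $L$ slots of the stretch's end. It has exactly the required length with probability $2/L$, and all the frames are plain with probability at least $(1-2\rho)^{5L}\ge c$.

**Lemma 3:** Condition on $W$ and all frames before a frame start $a$, and put $g=g_a$. Fix observations $y$ on $[a,s]$, where $a+2K\le s<a+5L$. Suppose that $y_s=0$, $z_s\ne g$, and $[s-2K,s)$ is rich.

Then for each even $v\in(s,s+2K]$ there is a prescription through slot $s$, of probability at least $c\epsilon\rho^32^{-(s-a+1)}$, under which:

- the user observes $y$ and has exactly one miss in $[a,s]$;
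- the frame containing $s$ is leaky or split, and ends at $v$.

The resulting site $g_{s+1}$ differs from $g$ and does not depend on $v$.

*Proof:* Choose an odd $v_0\in[s-2K,s)$ with $y_{v_0}=\mathbb I\{z_{v_0}\ne g+1\}$. Fill $[a,v_0)$ with plain frames and let $[v_0,v]$ be the next frame. Slots through $s$ are quiet unless specified below.

If $z_s\ne g+1$, make this frame leaky. The user is on a spare channel at $s$. Blank $s$ and set $x_s=1$.

If $z_s=g+1$, make the frame split. In slot $v_0$ only the decoy is busy, so the user sees $y_{v_0}$. If $z_{v_0}=g+1$, this slot is the required miss. Otherwise the ghost stays at site $g$ and the decoy moves to $g+2$. The user is then on a spare channel at $s$, so again blank $s$ and set $x_s=1$.

The plain stretch, the frame length and the blanks each contribute at least $c\rho$. The type contributes at least $\epsilon$. □

The next lemma is the main step. It shows that a user who has been exposed once cannot reliably avoid being exposed again.

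**Lemma 4:** Let $E$ be the event that $(2L,T/2]$ contains an exposed slot. For $T/2<t\le T$, let $E_t$ be the event that $[t-3L,t)$ contains one. Then

$$\mathbb P(E)\le C\epsilon^{-1}\rho^{-9}\,\mathbb P(E_t)+C/T .$$

*Proof:* *Step 1: choosing a window.* Take a regular outcome in $E\setminus E_t$. Let $s^*\in(2L,t-3L)$ be its last exposed slot before $t$, and put $h=g_t$. On $(s^*,t)$ the ghost is at site $h$, we have $x=Y$, and every observed zero is at site $h$.

Let $b$ be the first frame start after $s^*+L$, and let $a'$ start the frame containing $s^*$. If $g_{a'}\ne h$, put $a=a'$. Otherwise let $a$ be the last frame start at or before $a'-2K$. In this second case, the first exposed slot from $a'$ on is a zero observed away from site $h$. In both cases:

1. $b-a<5L$ and $b<t-L$.
2. Every zero in $[b-L,t)$ is observed at site $h$.
3. If $g_a=h$, the last zero before $t$ observed away from $h$ is in a slot $s\in[a+2K,b-L)$.
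4. Fewer than $K$ frames from $b$ on contain a slot $v<t$ with $z_v\ne h$.

Item 4 holds because each such frame has an unexposed departure.

Let $O_{a,b,h}$ be the set of outcomes that produce this triple. The *record* of such an outcome consists of $W$, all frames before $a$, the observations $y$ on $[a,t)$, and the frame lengths from $b$ on. Items 1–4 are properties of the triple and the record.

Fix a record. Let $P_-$ be the joint probability of its $W$ and its frames before $a$. Given $W$ and a frame start at $b$, let $P_+$ be the probability of its later frame lengths together with $x=y$ on $[b,t)$. By Lemma 2(i), the outcomes in $O_{a,b,h}$ with this record have probability at most

$$C\,P_-\,2^{-(b-a)}\,P_+ . \tag{4}$$

*Step 2: bringing the decoy to site $h$.* Replace $W_k$ by $W_k-\mathbb I\{k\ge b\}$, and keep the frames before $a$. By Lemma 1(iii), this has probability at least $P_-/e$. We now explain $y$ on $[a,b)$ in a different way.

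If $g_a=h$, apply Lemma 3 at the slot $s$ of item 3. This moves the ghost to a site $g'\ne h$. By richness, choose the frame's even end $v\in(s,s+2K]$ so that $y_v=\mathbb I\{z_v\ne g'+2\}$. Make $(s,v)$ quiet. If the frame is leaky, make $v$ quiet too.

If the frame is split, leave $v$ unblanked. The user then sees $y_v$. If $v$ is a miss, then $z_v=g'+2$, and also $z_v=h$ by the choice of $s$. In that case (3) moves the ghost to $h-1$. Either way, the ghost ends the frame away from $h$.

If $g_a\ne h$, this frame is not needed. In both cases, continue with quiet plain frames up to slot $b-2K-1$. The ghost is then at a site $h-j$ with $1\le j\le N-1$.

Make $[b-2K,b)$ a leaky frame. It contains at least $K/4$ even slots with observation zero, all at site $h$. Blank any $j-1$ of them, set $x=1$ there, and make all other slots quiet. In each chosen slot the user is on a spare channel, so it sees zero and the ghost advances one site. At slot $b$, the ghost is at $h-1$ and the decoy is at $h$.

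The choices of blanks are disjoint, and $\binom{\lceil K/4\rceil}{j-1}\rho^{j-1}\ge c$. The last plain stretch and the last frame's length and type each contribute at least $c\rho$. So these explanations of $[a,b)$ have total probability at least $c\epsilon\rho^62^{-(b-a)}$.

*Step 3: following the decoy.* Keep the recorded lengths from $b$ on, and require $\tilde x=y$ on $[b,t)$. Neither walk is clipped, and each of these frames has had its parameter lowered by $\epsilon$. By (P3), this requirement has probability exactly $P_+$.

Require also that the frames in item 4 are plain. By (P4), this multiplies the probability by at least $(1-5\rho)^K\ge c$.

By induction, the user observes $y$ on $[b,t)$ and the decoy stays at site $h$. Indeed, at site $h$ the user senses the decoy, and at other sites it is in a plain frame, where all channels agree. Richness and item 2 give a zero at site $h$ in $[t-2K,t)$. That slot is exposed, so $E_t$ occurs.

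Let $I_{a,b,h}\subseteq E_t$ be the union of the constructed events over all records. Different records give disjoint events, since the shift of $W$ is injective. Comparison with (4) yields

$$\mathbb P(I_{a,b,h})\ge c\epsilon\rho^6\,\mathbb P(O_{a,b,h}). \tag{5}$$

*Step 4: bounding the overlap.* In an outcome of $I_{a,b,h}$, *mark* each slot before $t$ in which the user or the decoy is away from site $h$. By item 4, fewer than $K$ frames from $b$ on contain a mark.

The window $[a,b)$ also contains a mark. Otherwise the record would have the decoy at $h$ in slot $a$ and the user at $h$ throughout $[a,b)$. In the original outcome, the user would then have followed the decoy throughout the window. The decoy would be at $h$ in slot $b$, contradicting $g_b=h$.

So the last mark before $b$ lies in one of the last $K$ marked frames, and it is within $5L$ slots of $b$. For a given outcome and $h$, this leaves $\mathcal O(KL)$ choices of $b$, and $\mathcal O(L)$ choices of $a$ for each. Hence

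$$\sum_{a,b,h}\mathbb P(I_{a,b,h})\le C\rho^{-3}\,\mathbb P(E_t).$$

Summing (5) and applying Lemma 2(iii) proves the lemma. □

*Proof of the lower bound in Theorem 1(b):* We first convert exposed slots into misses. Fix $s\in(2L,T]$, and let $a$ be the first frame start at or after $s-2L$. Suppose that $s$ is exposed in a regular outcome. Then either $[a,s)$ contains a miss, or $g_s=g_a$ and the hypotheses of Lemma 3 hold.

Those hypotheses depend only on the frames before $a$ and the observations through $s$. Whenever they hold, sum the bound of Lemma 3 over the $K$ values of $v$ and divide by the bound of Lemma 2(i). The conditional probability of a miss in $[a,s]$ is at least $c\epsilon\rho^2$. Therefore

$$\mathbb P\{\text{a miss in }[s-2L,s]\}\ge c\epsilon\rho^2\big(\mathbb P\{s\text{ is exposed}\}-C/T\big). \tag{6}$$

Sum Lemma 4 over $t$, and (6) over $s$. Each exposed slot is counted $\mathcal O(L)$ times in the first sum, and each miss $\mathcal O(L)$ times in the second. By (P1),

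$$\mathbb E\Big\{G_2-\sum_sY_s\Big\}\ge c\epsilon^2\rho^{13}\,T\,\mathbb P(E)-C. \tag{7}$$

This inequality is linear, so it also holds for randomized users.

It remains to force $E$. Let $J$ consist of the slots from the first frame start after $2L$ through $\lfloor T/2\rfloor$. Let $q$ be the probability of a departure in $J$.

If $q\ge1/8$, Lemma 2(ii) gives $\mathbb P(E)\ge1/24$. Since $\epsilon^2\rho^{13}=\Theta(\log^{-19}T)$, (7) is the claimed bound.

If $q<1/8$, modify the array. During $J$, keep the ghost's states and make every other channel free. After $J$, make all channels busy. Within $J$, the user's observations are unchanged until its first departure. So with probability $1-q$ it earns exactly the ghost's reward on $J$.

During a run of zeros of $x$ in $J$, the ghost does not move, so $\pi_1$ meets a busy channel at most once in that run. Thus $\pi_1$ gains at least one over the ghost for each pair of consecutive zeros in $J$. The expected number of such pairs is at least $(1/4-o(1))T/2$. The slots before $J$ change the comparison by at most $3L$. The regret on the modified array is therefore at least

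$$(1/4-q-o(1))\,T/2\ge T/20.$$

In either case, some fixed array gives regret at least $cT/\log^{19}T$. □

*Remark 2:* In the last array construction, $\pi_1$ is needed only to make the user leave the ghost once. Following $\pi_2$ exactly would match the ghost at no cost. Inequality (7) shows that a single exposed slot in $(2L,T/2]$, incurred with constant probability, already costs $T/\log^{\mathcal O(1)}T$ in expectation, whatever the user does afterwards.

## V. Conclusion

For identical Markov channels, choosing between the two myopic rules costs at most logarithmic regret. For arbitrary channels it costs $T^{2/3+o(1)}$ when $N=2$ and $T^{1-o(1)}$ when $N\ge3$. The third channel gives two copies of $\pi_2$ room to stay apart while earning different rewards. Noise makes the copies merge and removes this obstacle.

The powers of the logarithm in Theorem 1 have not been optimized. We also leave open whether the exponent $2/3$ is optimal for noisy arrays with $N\ge3$.
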